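# Stochastic Approximation for Consensus: A Short Proof via a Logarithmic Potential

Claude

*Autonomous unpublished manuscript*

***Abstract*—Huang proved mean square consensus for stochastic approximation over switching digraphs with noisy, boundedly delayed measurements. His theorem assumes joint strong connectivity, or a fixed leader, over time intervals of bounded length, and step sizes of order $t^{-\gamma}$ with $1/2<\gamma\le 1$. We give a short self-contained proof. Its core, the ergodicity of the backward products of the weight matrices, follows from one estimate: if a noiseless trajectory failed to reach consensus, a bounded sum of logarithms of its shifted states would tend to infinity. This estimate covers delays, joint connectivity and leader following together. The proof also removes the two additional conditions in Huang's theorem for asynchronous updates. For synchronous updates, it needs only a spanning tree in the union graph of each interval.**

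***Index Terms*—Backward product, consensus, delay, ergodicity, logarithmic potential, mean square convergence, stochastic approximation.**

## I. Introduction

Agents that average noisy measurements of each other's states can attenuate the noise by letting their step sizes decrease [2]–[4]. Without delays, the resulting algorithm is

$$X_{t+1}=(I+a_tB_t)X_t+a_tD_tW_t,\qquad t\ge 0, \tag{1}$$

where $B_t$ has zero row sums and nonnegative off-diagonal entries, and $W_t$ is the noise. Two features make (1) hard to analyze on switching digraphs. The weight matrices need not be doubly stochastic, and their off-diagonal entries tend to zero.

Huang [1] proved mean square consensus in this setting, allowing also delays and asynchronous step sizes. He reduced the problem to the ergodicity of backward products, and proved ergodicity in four stages:

1. An equivalence theorem eliminates the delays.
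2. Estimates on sub-products eliminate joint connectivity.
3. The states are sorted, and an induction shows that consecutive sorted trajectories merge.
4. A further argument treats a leader.

Related noisy models were later studied in [12], [13].

Two other methods are close to this problem. The first is based on cut balance [5]–[7]. In [5], [6] the states are sorted, and partial sums with geometric weights are shown to be monotone. This can replace stage 3 when every graph is strongly connected and there is no delay. However, graphs that are only jointly connected need not be cut-balanced at each step, and a leader destroys cut balance.

The second method propagates a bound outward from a root, by induction over growing sets of nodes [8], [9]; see also [10], [11] for balance over time windows and for delays. For vanishing weights, it requires time intervals on which the accumulated weights are bounded both above and below. In return it gives a contraction rate.

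Our argument uses no sorting, no induction over nodes and no choice of such intervals. The idea is most visible in continuous time. A positive solution of $\dot u^i=\sum_j q_{ij}(u^j-u^i)$ satisfies

$$\frac{d}{dt}\sum_i\log u^i=\sum_{i,j}q_{ij}\Big(\frac{u^j}{u^i}-1\Big).$$

Every term on the right is bounded below, so one large ratio along an edge makes the whole sum positive. If consensus fails, such a ratio can be produced by measuring the states from a point just outside their limiting range.

The ingredients are classical. The expression above appears in the Donsker–Varadhan functional [14], and taking logarithms of positive solutions is familiar from Moser's proof of the Harnack inequality [15]. We have not seen this potential used for the present problem. From [1] we keep the model, the notion of compatibility, the observation that bounded delays cause only second order errors, and the splitting of the state into a noiseless part and a small noise tail. No result of [1] is assumed.

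The contributions are as follows.

- We prove the ergodic theorem for degenerating stochastic matrices [1, Th. 12] from a single path inequality. We need only a spanning tree over each window of a fixed length, and its root may change.
- We deduce the mean square consensus results [1, Ths. 14, 15 and Cor. 16] in one proof. The asynchronous result in [1] also assumes a deterministic time after which all weights are nonnegative, and a moment bound on the longest connectivity interval. Neither is needed here.

Section II describes the algorithm. Section III relates consensus to ergodicity, with the proof in the Appendix. Section IV contains the path inequality, and Section V proves ergodicity. Section VI proves the main theorem, and Section VII concludes.

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|Z\|=(E|Z|^2)^{1/2}$. The vector of ones is $\mathbf 1$, and $[Z_1;\dots;Z_l]$ denotes vertical concatenation. Superscripts on states are node indices, and w.p.1 means with probability one.

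## II. Stochastic Consensus Algorithm

Let $G_t=(\mathcal N,\mathcal E_t)$, $t\ge0$, be random digraphs without self-loops on $\mathcal N=\{1,\dots,n\}$. An edge $(j,i)$ means that $i$ receives from $j$. The neighbor set of $i$ is $\mathcal N_{i,t}=\{j:(j,i)\in\mathcal E_t\}$. The digraph $G_{[s,t)}$ has edge set $\bigcup_{s\le r<t}\mathcal E_r$. A digraph *contains a spanning tree with root* $\rho$ if every other node is reachable from $\rho$ by a directed path.

### A. Stochastic Approximation Algorithm

At time $t$, node $i$ has a state $x_t^i\in\mathbb R$ and observes

$$y_t^{ik}=x^k_{t-d_t^{ik}}+w_t^{ik},\qquad k\in\mathcal N_{i,t}.$$

Here $w_t^{ik}$ is noise, and the delay $d_t^{ik}$ is a random integer with $0\le d_t^{ik}\le\min\{t,d^*\}$ for a fixed $d^*$. The update is

$$x_{t+1}^i=x_t^i+a_{\theta_t^i}\sum_{k\in\mathcal N_{i,t}}b_{ik}(t)\,(y_t^{ik}-x_t^i). \tag{2}$$

The random weights $b_{ik}(t)$, $k\in\mathcal N_{i,t}$, lie in a fixed interval $[\underline b,\overline b]\subset(0,\infty)$. The counter $\theta_t^i$ follows one of two rules.

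**(SU)** Synchronous update: $\theta_t^i=t$.

**(AU)** Asynchronous update: $\theta_t^i$ is the number of $s\in\{1,\dots,t\}$ with $\mathcal N_{i,s}\ne\emptyset$.

Put $X_t=[x_t^1;\dots;x_t^n]$. The vector $W_t$ lists the noises $w_t^{ik}$ over all possible edges, whether or not they are present at time $t$.

*Definition 1:* *Mean square consensus* holds if all states are square integrable and there is a random variable $x^*$ with $E|x_t^i-x^*|^2\to0$ for every $i$. ♢

### B. Main Assumptions

**(A1)** The step sizes are deterministic, $a_0>0$, and $\alpha t^{-\gamma}\le a_t\le\beta t^{-\gamma}$ for $t\ge1$, where $0<\alpha\le\beta<\infty$ and $\gamma\in(1/2,1]$. ♢

Each of the next three conditions requires random integers $0=T_0<T_1<\cdots$ such that, w.p.1, $\sup_l(T_{l+1}-T_l)<\infty$ and the stated property holds for every $l$.

**(A2)** $G_{[T_l,T_{l+1})}$ is strongly connected. ♢

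**(A2′)** $G_{[T_l,T_{l+1})}$ contains a spanning tree rooted at a fixed leader $i_L$, which never has a neighbor. ♢

**(A2″)** $G_{[T_l,T_{l+1})}$ contains a spanning tree, with any root. ♢

Both (A2) and (A2′) imply (A2″). With $h=2\sup_l(T_{l+1}-T_l)$, every window $[t,t+h)$ contains one of the intervals $[T_l,T_{l+1})$.

**(A3)** The sequence $\{W_t\}$ has zero mean and is independent of the whole process of graphs, weights and delays. Moreover, $\|X_0\|<\infty$, $\sup_t\|W_t\|<\infty$, and

$$|E[W_kW_l^T]|\le\phi_{|k-l|}\|W_k\|\,\|W_l\|\quad\text{for all }k,l, \tag{3}$$

for some summable sequence $\phi_r\ge0$. ♢

Independent noises satisfy (3) with $\phi_0=1$ and $\phi_r=0$ for $r\geq1$.

### C. Vector Form of the Algorithm

Let $p=n(d^*+1)$ and $\mathbf X_t=[X_t;\dots;X_{t-d^*}]\in\mathbb R^p$, with $X_t=0$ for $t<0$. Then (2) becomes

$$\mathbf X_{t+1}=\mathbf A_t\mathbf X_t+H_tW_t, \tag{4}$$

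where $\mathbf A_t$ has the form

$$\mathbf A_t=\begin{bmatrix}\text{an } n\times p \text{ block}\\ I_{nd^*}\qquad 0_{nd^*\times n}\end{bmatrix}. \tag{5}$$

For $i\le n$ and $k\in\mathcal N_{i,t}$, the number $a_{\theta_t^i}b_{ik}(t)$ appears in row $i$ of both matrices: in column $k+nd_t^{ik}$ of $\mathbf A_t$, and in the column of $H_t$ that multiplies $w_t^{ik}$. The entry $\mathbf A_t(i,i)$ makes the row sum equal to one, and it may be negative. All other entries of $H_t$ and of the top block of $\mathbf A_t$ are zero.

## III. Necessary and Sufficient Condition for Consensus

### A. Ergodicity of Backward Products

For square matrices $\{A_t\}$, put $\Psi_{t,s}=A_{t-1}\cdots A_s$ for $t>s$, and $\Psi_{s,s}=I$.

*Definition 2:* The backward products are *ergodic* if, for every $s$, $\Psi_{t,s}$ converges as $t\to\infty$ to a matrix with identical rows. ♢

For stochastic matrices this is the usual notion, whose weak and strong forms coincide [16, Th. 4.17].

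### B. The Condition

Consider the system

$$Y_{t+1}=A_tY_t+H_tV_t, \tag{6}$$

with random matrices $A_t$, $H_t$, where $H_t$ and $V_t$ are square integrable.

*Theorem 3:* Assume that

i) $\{V_t\}$ has zero mean, satisfies (3) with summable $\phi_r$, and is independent of $\{(A_t,H_t)\}$;

ii) $\sum_t\|H_t\|^2\|V_t\|^2<\infty$;

iii) there is a constant $\kappa$ with $|\Psi_{t,s}|\le\kappa$ w.p.1 for all $t\ge s$.

If the backward products are ergodic w.p.1, then (6) achieves mean square consensus from every initial pair $(t_0,Y_{t_0})$ with $\|Y_{t_0}\|<\infty$. If the $A_t$ are stochastic, then iii) is automatic and the converse also holds.

*Proof:* See the Appendix. □

For stochastic matrices this is [1, Th. 3]. Condition iii) will let us admit some negative weights.

## IV. Compatible Matrices and a Path Inequality

In this section and the next, all matrices and digraphs are deterministic. Fix $\gamma\in(0,1]$ and put $\delta_t=t^{-\gamma}$.

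*Definition 4 ([1]):* Stochastic matrices $\{\mathbf A_t\}$ of the form (5) are *compatible* with digraphs $\{G_t\}$ if there are constants $0<\underline c\le\overline c$ such that, for all large $t$,

$$\mathbf A_t(i,j)\le\overline c\,\delta_t\qquad(1\le i\le n,\ 1\le j\le p,\ j\ne i), \tag{7}$$

$$\max_{0\le d\le d^*}\mathbf A_t(i,j+dn)\ge\underline c\,\delta_t\qquad((j,i)\in\mathcal E_t). \tag{8}$$

♢

Replacing $\delta_t$ by step sizes $a_t$ of order $t^{-\gamma}$, as in [1], changes only the constants.

The next lemma is the only graph estimate that we need.

*Lemma 5:* Let $G$ be a digraph on $\mathcal N$ containing a spanning tree with root $\rho$. Suppose that $0\le q_{ij}\le K$ for all $i\ne j$, and that $q_{ij}\ge c>0$ whenever $(j,i)$ is an edge. Then every $u\in(0,\infty)^n$ satisfies

$$\sum_{i\ne j}q_{ij}\Big(\frac{u^j}{u^i}-1\Big)\ \ge\ c\log\frac{u^\rho}{\min_k u^k}-n^2K.$$

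*Proof:* The terms $-q_{ij}$ sum to at least $-n^2K$. Of the nonnegative terms $q_{ij}u^j/u^i$, keep only those on the tree path from $\rho$ to a node where $u$ is smallest. Each of these is at least $c\,u^j/u^i\ge c\log(u^j/u^i)$, and the logarithms telescope. □

## V. Ergodicity of Degenerating Stochastic Matrices

*Theorem 6:* Let $\gamma\in(0,1]$, and let $\{\mathbf A_t\}$ be stochastic matrices of the form (5) that are compatible with $\{G_t\}$. Suppose that, for some integer $h\ge1$, every $G_{[t,t+h)}$ contains a spanning tree. Then the backward products of $\{\mathbf A_t\}$ are ergodic.

*Proof:* Start $\mathbf X_{t+1}=\mathbf A_t\mathbf X_t$ at any time from any vector. By (5), $\mathbf X_t=[X_t;\dots;X_{t-d^*}]$ for large $t$, where $X_t$ is the top block. Since $\mathbf A_t$ is stochastic, the smallest entry of $\mathbf X_t$ is nondecreasing and the largest is nonincreasing. Call their limits $m\le M$. It suffices to prove $m=M$, because each column of a backward product is such a trajectory.

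*Step 1 (Motion over one window).* The row sums are one, so

$$x_{t+1}^i-x_t^i=\sum_{j=1}^n\sum_{d=0}^{d^*}\mathbf A_t(i,j+dn)\,(x_{t-d}^j-x_t^i). \tag{9}$$

The term $(j,d)=(i,0)$ vanishes, and all other coefficients are $O(\delta_t)$ by (7). The states are bounded and $\delta_{t+1}/\delta_t\to1$. Hence $X_r-X_t=O(\delta_t)$ for $t-d^*\le r\le t+h$. In particular,

$$\min_i x_t^i\to m,\qquad \max_i x_t^i\to M. \tag{10}$$

Sum (9) over the window $[t,t+h)$. In the nonvanishing terms on the right, replace each state by its value at time $t$. The error is $O(\delta_t^2)$, so

$$x_{t+h}^i-x_t^i=\delta_t\sum_{j:\,j\ne i}q_{ij}(t)\,(x_t^j-x_t^i)+O(\delta_t^2), \tag{11}$$

where

$$q_{ij}(t)=\delta_t^{-1}\sum_{r=t}^{t+h-1}\sum_{d=0}^{d^*}\mathbf A_r(i,j+dn).$$

By (7) and (8), for large $t$ these numbers satisfy the hypotheses of Lemma 5 for $G_{[t,t+h)}$, with $K=h(d^*+1)\overline c$ and $c=\underline c/2$.

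*Step 2 (The potential).* Suppose $m<M$. Fix $\epsilon>0$ so small that

$$c\log\frac{M-m}{2\epsilon}\ \ge\ 2n^2K+2, \tag{12}$$

and define

$$u_t^i=x_t^i-m+\epsilon,\qquad v_t^i=M+\epsilon-x_t^i,\qquad L_t=\sum_{i=1}^n\big(\log u_t^i+\log v_t^i\big).$$

By (10), both $\min_k u_t^k$ and $\min_k v_t^k$ tend to $\epsilon$. Thus $L_t$ is well defined and bounded for large $t$.

Both $u_t$ and $v_t$ satisfy (11). Divide by $u_t^i$ or $v_t^i$, use $\log(1+z)=z+O(z^2)$, sum over $i$, and apply Lemma 5 to each of the two vectors. With $\rho$ a root of $G_{[t,t+h)}$, this gives

$$L_{t+h}-L_t\ \ge\ \delta_t\Big[c\log\frac{u_t^\rho}{\min_k u_t^k}+c\log\frac{v_t^\rho}{\min_k v_t^k}-2n^2K\Big]+O(\delta_t^2).$$

Both logarithms are nonnegative. Since $u_t^\rho+v_t^\rho>M-m$, one of them is at least $\log\frac{M-m}{2\epsilon}-o(1)$. By (12),

$$L_{t+h}-L_t\ge\delta_t\qquad\text{for all large }t.$$

But $\sum_{l\geq0}\delta_{t+lh}=\infty$, and $L_t$ is bounded. This contradiction proves $m=M$. □

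*Remark:* Theorem 6 contains [1, Th. 12]; take $h$ to be twice the longest connectivity interval. The case $d^*=0$ contains [1, Ths. 8, 10, 11 and Cor. 9]. The equivalence between delayed and undelayed products [1, Th. 6] is bypassed, and we do not reprove it. ♢

## VI. Mean Square Consensus

*Theorem 7:* Assume (A1) and (A3). Algorithm (2) achieves mean square consensus

a) with synchronous updates, under (A2″), and hence under (A2) or (A2′);

b) with asynchronous updates, under (A2) or (A2′).

Under (A2′), the limit is $x^*=x_0^{i_L}$.

*Proof:* We apply Theorem 3 to (4). The matrices $\mathbf A_t$ and $H_t$ are functions of the graphs, weights and delays, so condition i) follows from (A3).

*Step 1 (Conditions ii) and iii)).* Under either update rule, $\theta_t^i$ takes distinct values at the times when $\mathcal N_{i,t}\neq\emptyset$. In other words, *each node uses each index of the step size sequence at most once*. On every sample path, therefore,

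$$\sum_t|H_t|^2\le n^2\,\overline b^{\,2}\sum_k a_k^2<\infty .$$

Together with $\sup_t\|W_t\|<\infty$, this gives ii).

Let $n_0$ be the number of indices $k$ with $n\overline b\,a_k>1$; it is finite. The matrix $\mathbf A_t$ is stochastic unless some node uses one of these indices at time $t$, and this happens at no more than $nn_0$ times. The maximum absolute row sum is a submultiplicative norm. It equals $1$ for a stochastic matrix, and it is at most $\lambda=1+2n\overline b\sup_k a_k$ for every $\mathbf A_t$. Hence iii) holds with $\kappa=\sqrt p\,\lambda^{nn_0}$.

*Step 2 (Ergodicity).* Fix a sample path on which the connectivity assumption holds, and take $h$ as in Section II-B. Every $G_{[t,t+h)}$ then contains a spanning tree. By Step 1, $\mathbf A_t$ is stochastic from some time $s_0$ onward.

In case a), $\theta_t^i=t$. In case b), any node that ever has a neighbor has one in every window $[t,t+h)$, so $\lfloor t/h\rfloor\le\theta_t^i\le t$ for that node. In both cases, the entries $a_{\theta_t^i}b_{ik}(t)$ with $k\in\mathcal N_{i,t}$ lie between two positive multiples of $t^{-\gamma}$ for large $t$. Thus $\{\mathbf A_t,t\ge s_0\}$ is compatible with $\{G_t\}$.

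By Theorem 6, $\Psi_{t,s}$ converges to a matrix with identical rows for each $s\ge s_0$. The same holds for $s<s_0$, since $\Psi_{t,s}=\Psi_{t,s_0}\Psi_{s_0,s}$.

Theorem 3 now gives mean square consensus. Under (A2′), the leader's state never changes, which identifies the limit. □

*Remark:* Theorem 7 also holds when the noise is delayed with the state, that is, when $w_t^{ik}$ is replaced by $w^{ik}_{t-d_t^{ik}}$. Take $V_t=[W_t;\dots;W_{t-d^*}]$, with $W_t=0$ for $t<0$. This sequence satisfies (3) with the summable coefficients $\sum_{0\le d,d'\le d^*}\phi_{|r+d-d'|}$. The nonzero entries of $H_t$ only move to other columns, so the proof is unchanged. ♢

## VII. Concluding Remarks

The ergodicity underlying Huang's consensus theorem follows from a first order expansion of one potential and a telescoping sum along a path. The potential is built from the limiting extremes of the trajectory under study, so it need not serve as a common Lyapunov function for all trajectories. The proof as given yields no convergence rate, and it does not address almost sure convergence of the noisy states.

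## Appendix: Proof of Theorem 3

For $t\ge s\ge t_0$, write

$$Y_t=\Psi_{t,s}Y_s+\xi_{t,s},\qquad \xi_{t,s}=\sum_{k=s}^{t-1}F_kV_k,\qquad F_k=\Psi_{t,k+1}H_k .$$

Put $\sigma_k=\|H_k\|\,\|V_k\|$. By independence, the Cauchy–Schwarz inequality, (3) and iii),

$$\big|E[(F_lV_l)^TF_kV_k]\big|=\big|\operatorname{Tr}\big(E[F_l^TF_k]\,E[V_kV_l^T]\big)\big|\le\kappa^2\phi_{|k-l|}\,\sigma_k\sigma_l .$$

Summing over $k,l$ and using $2\sigma_k\sigma_l\le\sigma_k^2+\sigma_l^2$, we obtain

$$\sup_{t\ge s}\|\xi_{t,s}\|^2\le 2\kappa^2\sum_{r\ge0}\phi_r\sum_{k\ge s}\sigma_k^2=:\eta_s^2 .$$

By ii), $\eta_s$ is finite and tends to zero. In particular, every $Y_t$ is square integrable.

*Sufficiency:* Fix $s\geq t_0$. By ergodicity, iii) and dominated convergence, $\Psi_{t,s}Y_s$ converges in $L^2$ to $\zeta_s\mathbf 1$ for some random variable $\zeta_s$. Hence

$$\limsup_{t\to\infty}\|Y_t-\zeta_s\mathbf 1\|\le\eta_s .$$

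Since $\eta_s\to0$, the sequence $Y_t$ is Cauchy in $L^2$. Its limit is within $\eta_s$ of $\zeta_s\mathbf 1$ for every $s$, so its entries are equal w.p.1.

*Necessity:* Let the $A_t$ be stochastic, and let $e_j$ be a standard basis vector. The solutions of (6) with initial pairs $(s,e_j)$ and $(s,0)$ differ by $\Psi_{t,s}e_j$. If both achieve mean square consensus, then $\Psi_{t,s}e_j\to\zeta\mathbf 1$ in $L^2$ for some $\zeta$. The smallest and largest entries of $\Psi_{t,s}e_j$ are monotone in $t$ and converge to $\zeta$ in $L^2$, so they converge to $\zeta$ w.p.1. There are only countably many pairs $(s,j)$, so the backward products are ergodic w.p.1. □
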